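\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Optimal $L_2$-gains of adaptation with finitely many integrators in systems with nonlinear parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small-gain designs of decentralized adaptive control use a bound, valid for all regressor signals, on the $L_2$-gain from the coupling to the uncompensated error. We ask which parametrizations admit such a bound when the algorithm has $N$ integrators, driven affinely by the derivative of the goal function. For continuous parametrizations on compact sets we give a static sector condition that is necessary and sufficient for a prescribed gain $\gamma>1$. Necessity also covers differential equations of order $N$; sufficiency uses a hybrid algorithm whose sampling rate and digital memory grow with time. If the parametrization is definable in an o-minimal structure, the optimal gain either tends to one as $N$ grows or is infinite for every $N$. For monotone subanalytic functions of a linear regression, the one-sided orders at the singular points decide the alternative. Quadratic drag is of the first kind. Dead zones and saturations with a corner inside the operating range are of the second. In the worst case over the usual two-sided sector class, no finite number of integrators improves on the algorithm of Tyukin and van Leeuwen.

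{\it Keywords:} nonlinear parametrization; $L_2$-gain; converse theorems; monotone functions; decentralized adaptive control
\end{abstract}

\section*{Notation}

The symbol $|\cdot|$ denotes the Euclidean norm and $\|\cdot\|_T$ the norm of $L_2[0,T]$. A {\it prior} $\pi$ is a finitely supported probability measure on the parameter set. Once $\pi$ is fixed, functions of the parameter are considered only on its support, $\E$ is the mean with respect to $\pi$, and $\|g\|_\pi^2=\E g^2$. A function is {\it centered} if its mean is zero. We put
\[
\tilde f_\xi(\theta)=f(\xi,\theta)-\E f(\xi,\cdot).
\]
For $\gamma>1$ we always write $\delta^2=1-\gamma^{-2}$, $\delta>0$. The relation $\asymp$ means equality up to factors bounded between two positive constants, and $0/0=0$.

\section{Introduction}

An adaptive subsystem in a network must compensate for its own uncertainty while its neighbors disturb it. The coupling that a small-gain design can tolerate depends on how much the adaptation amplifies this disturbance. Tyukin and van Leeuwen \cite{TvL} bounded the amplification by $1+D/D_1$ for uncertainties that are monotone in a linear functional of the parameters, with slopes between $D_1>0$ and $D$. Their bound holds whatever the regressor does, and under a structural condition the algorithm needs no differentiation of the state. But $D_1=0$ for a dead zone, a saturation and quadratic drag. Does the gain really become infinite in these cases, or would another algorithm keep it finite?

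Monotonicity has remained a standard hypothesis in this area \cite{TPvL,Liu,Ortega,Boffi}. Wang and Kellett \cite{Wang} weaken it to a local condition, at the cost of persistent excitation. These works give sufficient conditions. In worst-case estimation, gain one is attained for linear parametrizations and locally for smooth nonlinear ones \cite{Hassibi}; see \cite{Pan} for related controllers. Loss bounds for a single neuron appear in \cite{Helmbold}, and bounds in terms of the ratio of slopes in \cite{Gollakota}. The closest negative results known to us concern other quantities: exact stochastic filters may be infinite-dimensional \cite{Hazewinkel}, and a vanishing slope can make the eluder dimension large \cite{Li}. Neither excludes a finite $L_2$-gain.

We answer the question for algorithms in which the derivative of the goal function enters affinely, as it does in \cite{TvL}, and for bounds that are uniform over regressor signals. For every continuous parametrization on compact sets and every number of integrators, we characterize the attainable gains $\gamma>1$ exactly. It follows that the lower slope bound is not necessary, and that monotonicity without it is not sufficient. Our impossibility results apply to differential equations of any finite order. Our general construction is hybrid, and we do not bound its digital memory or sampling rate.

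Several ideas come from other fields. The characterization follows the pattern of approachability and prediction with partial monitoring \cite{Blackwell,Rustichini,Lattimore}. The lower bounds by orthogonality resemble those for statistical queries \cite{Blum}. We also use total sensitivity \cite{Langberg} and the cutting lemma of \cite{CGS}.

Section 2 states the problem and Section 3 gives the characterization. Section 4 derives its consequences, Section 5 concludes, and Section 6 contains the proofs.

\section{Problem Formulation}

After known terms are cancelled, the goal function $\psi$ of one subsystem obeys
\begin{equation}\label{plant}
\dot\psi=f(\xi(t),\theta)+\eps(t)+u .
\end{equation}
Here $\xi(t)\in\Xi$ is a measured regressor, $\theta\in\Theta$ is unknown, and $\eps$ is the coupling. Throughout, $\Xi\subset\Real^n$ and $\Theta\subset\Real^d$ are compact, $f$ is continuous, and $|f|\le F$ on $\Xi\times\Theta$. Put $y=\dot\psi-u=f(\xi,\theta)+\eps$, and let $\hat y$ be the output of an adaptation algorithm. The control $u=-\varphi(\psi)-\hat y$ gives the perturbed target dynamics
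\[
\dot\psi=-\varphi(\psi)+\zeta,\qquad \zeta=y-\hat y .
\]
An {\it input} is a measurable $\xi:[0,\infty)\to\Xi$ together with a locally square integrable $y$. We consider two kinds of algorithms of {\it order} $N\ge1$.

A {\it continuous algorithm} is a system
\begin{equation}\label{ode}
\dot z=a(z,\xi,t)+b(z,\xi,t)\,y,\qquad \hat y=h(z,\xi,t),\qquad z(0)=z_0\in\Real^N .
\end{equation}
The functions $a,b,h$ are continuous, and $a,b$ are Lipschitz in $z$ on compact sets. For all $T$ and $R$, the solutions for inputs with $\|y\|_T\le R$ must be uniformly bounded on $[0,T]$.

A {\it hybrid algorithm} has sampling times $0=t_0<t_1<\dots$, which tend to infinity for every input. At time $t_k$ it selects $t_{k+1}$ and a {\it design}, that is, continuous functions $a,b:\Xi\to\Real^N$ and $h:\Xi\to\Real$. It outputs $\hat y=h(\xi(t))$ on $[t_k,t_{k+1})$ and then reads its $N$ integrators:
\begin{equation}\label{reading}
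r_k=\int_{t_k}^{t_{k+1}}\big(a(\xi(t))+b(\xi(t))\,y(t)\big)\,dt .
\end{equation}
The selection may be an arbitrary function of all earlier readings.

Affine dependence on $y$ expresses the requirement that $\dot\psi$ is not measured. A dynamic feedback from $(\psi,\xi,t)$ takes the form (\ref{ode}) when $\psi$ is counted among its states. Conversely, suppose that $\xi=(x_1,\psi)$, that $\dot x_1$ is known, and that $b$ is smooth. With $\Psi=\int_0^\psi b(x_1,s)\,ds$ we have
\begin{equation}\label{finite}
b\,y=\dot\Psi-\frac{\partial\Psi}{\partial x_1}\dot x_1-b\,u ,
\end{equation}
so (\ref{reading}) can be computed without differentiation. This is the device used in \cite{TvL}.

An algorithm {\it has gain $\gamma$} if for each $\theta\in\Theta$ there is a constant $C_\theta$ such that
\begin{equation}\label{gain}
\|y-\hat y\|_T\le\gamma\,\|y-f(\xi,\theta)\|_T+C_\theta\quad\text{for all inputs and all }T .
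\end{equation}
Exact compensation with known $\theta$ gives $\zeta=\eps$, so the reference value is $\gamma=1$.

\begin{problem}\normalfont
Let $\gamma_N(f)$ be the infimum of all $\gamma>1$ for which an algorithm of order $N$, of either kind, has gain $\gamma$. Put $\gamma_N(f)=\infty$ if there is none. Characterize $\gamma_N(f)$, and determine its behavior as $N\to\infty$.
\end{problem}

\section{Assumptions and properties of a single subsystem}

We first recall Assumptions 3 and 4 of \cite{TvL}. In both, $f$ is defined and continuous on $\Xi\times\Real^d$, and $\theta,\hat\theta$ range over $\Real^d$.

\begin{assume}[Monotonicity and upper slope]\label{A1}
There are a continuous $\alpha:\Xi\to\Real^d$ and $D>0$ such that $f(\xi,\theta)-f(\xi,\hat\theta)$ lies between $0$ and $D\,\alpha(\xi)^T(\theta-\hat\theta)$.
\end{assume}

\begin{assume}[Lower slope]\label{A2}
For some $D_1\in(0,D]$,
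\[
|f(\xi,\theta)-f(\xi,\hat\theta)|\ge D_1|\alpha(\xi)^T(\theta-\hat\theta)| .
\]
\end{assume}

In differential form, the algorithm of \cite{TvL} is
\begin{equation}\label{TvLalg}
\dot{\hat\theta}=\Gamma\alpha(\xi)\big(y-f(\xi,\hat\theta)\big),\qquad \hat y=f(\xi,\hat\theta),\qquad\Gamma=\Gamma^T>0 .
\end{equation}
The following condition will replace both assumptions.

\begin{assume}[Averaged sector condition for $N$ and $\gamma$]\label{A3}
For every prior there are numbers $h_\xi$ and centered functions $p_\xi,A_\xi$, indexed by $\xi\in\Xi$, such that $g_\xi=f(\xi,\cdot)-h_\xi$ satisfies
\begin{equation}\label{sector}
(g_\xi-p_\xi)^2\le\delta^2g_\xi^2+A_\xi
\end{equation}
at every point of the support, and the space
\[
W=\mathrm{span}\{p_\xi,\ A_\xi-A_{\xi'}:\ \xi,\xi'\in\Xi\}
\]
has dimension at most $N$.
\end{assume}

To see the connection, let Assumptions \ref{A1} and \ref{A2} hold, put $\hat\theta=\E\theta$, and take
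\begin{equation}\label{choice}
h_\xi=f(\xi,\hat\theta),\qquad p_\xi=\frac{2DD_1}{D+D_1}\,\alpha(\xi)^T(\theta-\hat\theta),\qquad A_\xi=0 .
\end{equation}
Then $|g_\xi-p_\xi|\le\frac{D-D_1}{D+D_1}|g_\xi|$. This is (\ref{sector}) with $N=d$ and with $\gamma$ equal to
\[
K=\frac{D+D_1}{2\sqrt{DD_1}},
\]
the constant familiar from the Kantorovich inequality. In general, Assumption \ref{A3} lets the linear comparison functions depend on the prior. It also lets the sector be violated for some parameters, provided that a low-rank term of mean zero accounts for the violation.

For lower bounds we need one more notion. A {\it secant matrix} of $f$ is a matrix with entries
\begin{equation}\label{secant}
\lambda_j\mu_l\big(f(\xi_j,\theta_l)-f(\xi_j,\theta_0)\big),\qquad 1\le j\le J,\quad 1\le l\le M,
\end{equation}
where $\lambda_j,\mu_l>0$ and $\theta_0,\dots,\theta_M$ are distinct, or any limit of such matrices.

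\begin{theorem}[Characterization of the attainable gains]\label{T1}
Let $f$ be continuous on the compact set $\Xi\times\Theta$, and let $N\ge1$, $\gamma>1$.

P1) If Assumption \ref{A3} holds, then a hybrid algorithm of order $N$ has gain $\gamma$. Its designs can be chosen smooth, and $C_\theta$ can be any prescribed positive constant.

P2) If a continuous or hybrid algorithm of order $N$ has gain $\gamma$, then Assumption \ref{A3} holds.

P3) If Assumption \ref{A3} holds, then for every secant matrix there is an orthogonal projection $\Pi$ of rank at most $N$ such that $|\Pi x|\ge|x|/\gamma$ for each row $x$.
\end{theorem}

Thus $\gamma_N(f)$ is the infimum of the $\gamma$ for which Assumption \ref{A3} holds. By P3), the equality $\gamma_N(f)=1$ forces all secant matrices to have rank at most $N$, which means that $f$ is affine in $N$ new parameters. For every other parametrization, gain one can at best be approached as $N\to\infty$.

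\section{Main Results}

We begin with the class treated in \cite{TvL}.

\begin{theorem}[The two-sided sector class]\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, algorithm (\ref{TvLalg}) has gain $K$. For any $0<D_1<D$ there is an $f$ satisfying these assumptions, with $\Xi=\Theta=[0,1]$ and $\alpha=1$, such that $\gamma_N(f)=K$ for every $N$.
\end{theorem}

The first statement is an elementary sharpening of the estimate $1+D/D_1$. The second says that (\ref{TvLalg}) is minimax optimal in this class among algorithms of all finite orders.

The extremal function in Theorem \ref{T2} oscillates on infinitely many scales. Call $f$ {\it tame} if it is the restriction of a function definable in an o-minimal expansion of the real field \cite{Dries}. This includes all continuous models built in finitely many steps from arithmetic operations, analytic functions on compact boxes, $\exp$, $\log$, $\max$ and $\min$. Define
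\begin{equation}\label{Sigma}
\Sigma(f)=\sup_\pi\ \E\,\sup_{\xi\in\Xi}\frac{\tilde f_\xi^{\,2}}{\|\tilde f_\xi\|_\pi^2}.
\end{equation}
This is a total sensitivity in the sense of \cite{Langberg}, with parameters in the role of data points. For $f=\alpha(\xi)^T\theta$ it is at most $d$.

\begin{theorem}[An alternative for tame parametrizations]\label{T3}
Let $f$ be continuous on the compact set $\Xi\times\Theta$.

C1) If an algorithm of order $N$ has gain $\gamma>1$, then $\Sigma(f)\le50\gamma^6N$. Hence $\Sigma(f)=\infty$ implies $\gamma_N(f)=\infty$ for every $N$.

C2) If $f$ is tame and $\Sigma(f)<\infty$, then $\gamma_N(f)=1+O(N^{-c})$ as $N\to\infty$, for some $c>0$.
\end{theorem}

So for tame $f$, one algorithm with any finite gain implies the existence of hybrid algorithms with gains arbitrarily close to one. Theorem \ref{T2} shows that tameness cannot be omitted.

We now return to the question of the lower slope. Consider
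\begin{equation}\label{link}
f(\xi,\theta)=\sigma(\alpha^T\theta+\beta),\qquad \xi=(\alpha,\beta)\in\Real^d\times\Real ,
\end{equation}
where $\sigma:\Real\to\Real$ is continuous, nondecreasing, nonconstant and subanalytic (for instance, piecewise analytic or semialgebraic). On each side of a point $s$, either $\sigma$ is locally constant, and we set $\nu_\pm(s)=\infty$, or its Puiseux expansion gives
\[
|\sigma(s\pm t)-\sigma(s)|\sim\kappa_\pm t^{\nu_\pm(s)}\quad(t\downarrow0),\qquad \kappa_\pm>0,\quad 0<\nu_\pm(s)<\infty .
\]
Call $s$ {\it balanced} if $1\le\nu_-(s)=\nu_+(s)<\infty$. Call it {\it interior} if $s=\alpha^T\theta+\beta$ for some interior points $(\alpha,\beta)$ of $\Xi$ and $\theta$ of $\Theta$ with $\alpha\neq0$.

\begin{theorem}[Monotone functions of a linear regression]\label{T4}
Let $f$ be given by (\ref{link}), with $\sigma$ as above.

C1) If every point is balanced, then $\gamma_N(f)=1+O(N^{-c})$ for some $c>0$.

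C2) If an interior point is not balanced and $\sigma$ is not constant near it, then $\gamma_N(f)=\infty$ for every $N$.

C3) If $\sigma$ has finite positive one-sided slopes $\kappa_-\ne\kappa_+$ at an interior point, then
\[
\gamma_N(f)\ge1+\frac{(\kappa_+-\kappa_-)^2}{32\,N\max(\kappa_-,\kappa_+)^2}.
\]
\end{theorem}

When $\Xi$ and $\Theta$ are sufficiently large balls, C1) and C2) cover all cases, because a finite endpoint of a maximal interval of constancy is not balanced. On bounded sets, Assumption \ref{A1} says that all orders are at least one, and Assumption \ref{A2} then says that they equal one. What is actually needed is that the two orders at each point are finite and agree. Thus $s|s|$ falls under C1), as do piecewise linear functions with positive slopes. Dead zones, saturations and $\max(s,0)$ fall under C2), although they satisfy Assumption \ref{A1}. The strictly increasing function equal to $s$ for $s\ge0$ and to $-s^2$ for $s<0$ also falls under C2), and so does $\mathrm{sign}(s)\sqrt{|s|}$. Statement C3) shows that the convergence in Theorem \ref{T3} cannot in general be faster than polynomial.

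The affine dependence on $y$ is essential in C2). For $f=\sigma(\theta+\beta)$ with $\sigma$ nondecreasing and Lipschitz, the law $\dot{\hat\theta}=\zeta|\zeta|$, $\hat y=f(\xi,\hat\theta)$ satisfies $\frac{d}{dt}|\hat\theta-\theta|\le2\eps^2-\zeta^2$ almost everywhere. Indeed, $|\hat\theta-\theta|$ decreases at rate $\zeta^2$ unless $|\zeta|\le|\eps|$. This law has gain $\sqrt2$, but it uses $\dot\psi$ nonlinearly.

\paragraph{Example}
Take the coupled oscillators of \cite{TvL} with a different uncertainty:
\[
\ddot q_i=\sigma(\theta_{i1}\dot q_i+\theta_{i2})+k_iq_{3-i}+u_i,\qquad\sigma(s)=s|s|,\qquad i=1,2 .
\]
This includes quadratic drag of unknown strength in an unknown current. The parameters lie in a known compact set. Assumption \ref{A2} fails, so the small-gain theorem of \cite{TvL} does not apply. Put $\psi_i=q_i+\dot q_i$ and $u_i=-\dot q_i-\lambda_i\psi_i-\hat y_i$ with $\lambda_i>0$. Then
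\begin{equation}\label{ex}
\dot q_i=-q_i+\psi_i,\qquad\dot\psi_i=-\lambda_i\psi_i+\zeta_i .
\end{equation}
Suppose that $|k_1k_2|<\lambda_1\lambda_2$, and fix $\gamma>1$ with $\gamma^2|k_1k_2|<\lambda_1\lambda_2$. For any compact $\Xi$, Theorems \ref{T4} and \ref{T1} provide local hybrid algorithms with gain $\gamma$ and $C_\theta=1$. They can be realized through (\ref{finite}). While the regressors remain in $\Xi$,
\[
\|\zeta_i\|_T\le\gamma|k_i|\,\|q_{3-i}\|_T+1,\qquad \|q_i\|_T\le C+\|\zeta_i\|_T/\lambda_i ,
\]
where $C$ is uniform over a given compact set of initial states. These inequalities bound $\|\zeta_i\|_T$, and hence the states of (\ref{ex}), independently of $T$ and $\Xi$. If $\Xi$ is chosen large enough, the regressors therefore never leave it. Then $\zeta_i\in L_2$, and $q_i,\dot q_i\to0$. For comparison, with known parameters and exact compensation, asymptotic stability is lost at $k_1k_2=\lambda_1\lambda_2$.

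\section{Conclusion}

On compact sets, an averaged sector condition describes exactly the gains $\gamma>1$ that can be attained with $N$ integrators. For tame parametrizations the limiting gain is one or infinity. For monotone subanalytic functions of a linear regression, equality of the one-sided orders takes the place of the lower slope bound.

The negative results concern the uniform estimate (\ref{gain}), and their proofs use rapidly switching inputs. They do not exclude stabilization of a particular plant, estimates for slowly varying regressors, or algorithms whose coefficients in (\ref{ode}) depend on $\dot\xi$. We also leave open whether the hybrid algorithms of Theorem \ref{T1} can always be replaced by differential equations of finite order.

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{T1}}

Introduce the supply rate
\[
w_\theta(\xi,y,h)=(y-h)^2-\gamma^2\big(y-f(\xi,\theta)\big)^2 .
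\]
For $g=f(\xi,\theta)-h$ and any real $p$, maximization of a concave quadratic gives
\begin{equation}\label{identity}
\max_{y\in\Real}\big[w_\theta-2\gamma^2p\,(y-h)\big]=\frac{\gamma^2}{\delta^2}\big[(g-p)^2-\delta^2g^2\big].
\end{equation}
Put $h_0=(1+\gamma)F+1$ and $\mu=\frac23(\gamma^2-1)$. The coefficient of $y^2$ in $w_\theta$ is $-\frac32\mu$, so there is $B>0$ such that
\begin{equation}\label{twosided}
-2\mu y^2-B\le w_\theta\le-\mu y^2+B\qquad\text{whenever }|h|\le h_0 .
\end{equation}
For such $h$ and any $\theta,\theta'$, it follows that
\begin{equation}\label{compare}
w_\theta\le\tfrac12(w_{\theta'}+3B).
\end{equation}

Under Assumption \ref{A3}, the mean of (\ref{sector}) gives $\|g_\xi-p_\xi\|_\pi\le\delta\|g_\xi\|_\pi$. Let $\Pi_W$ be the orthogonal projection onto $W$ in $L_2(\pi)$. Since $p_\xi\in W$ and $W$ is orthogonal to the constants,
\begin{equation}\label{angle}
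\|\tilde f_\xi\|_\pi\ge\|\Pi_W\tilde f_\xi\|_\pi=\|\Pi_Wg_\xi\|_\pi\ge\|g_\xi\|_\pi/\gamma\ge\|\tilde f_\xi\|_\pi/\gamma .
\end{equation}
In particular $\|g_\xi\|_\pi\le\gamma F$, and so $|h_\xi|\le h_0$.

\paragraph{Property P1).}
Fix a prior and $\eta>0$. We first construct a smooth design with $|h|\le h_0$, and centered functions $v_\theta\in\Real^N$, $c_\theta\in\Real$ of $\theta$, such that
\begin{equation}\label{cert}
w_\theta(\xi,y,h(\xi))\le v_\theta^T\big(a(\xi)+b(\xi)y\big)+c_\theta+\eta
\end{equation}
for all $\xi$, all $y$, and all $\theta$ in the support. Let the components of $v$ span $W$, and let $c=\gamma^2\delta^{-2}A_{\xi_0}$ for some fixed $\xi_0$. At any point $\xi'$, relations (\ref{sector}) and (\ref{identity}) give
\[
w_\theta(\xi',y,h_{\xi'})\le2\gamma^2p_{\xi'}(\theta)(y-h_{\xi'})+\gamma^2\delta^{-2}A_{\xi'}(\theta)=v_\theta^T(a'+b'y)+c_\theta
\]
for suitable $a',b'\in\Real^N$. By (\ref{identity}) and continuity of $f$, the constant design $(a',b',h_{\xi'})$ satisfies (\ref{cert}) for all $y$ and all $\xi$ near $\xi'$. Inequality (\ref{cert}) is a convex constraint on $(a,b,h)$. A finite smooth partition of unity therefore yields the required design.

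Next, fix a set of $M$ parameters and a time interval of length one, divided into steps of length $\tau$. The algorithm keeps a score $Z_\theta$ for each of these parameters, initially zero. At each step it uses the design (\ref{cert}) for the prior $\pi_\theta\propto e^{\kappa Z_\theta}$, where $\kappa>0$. From the reading $r$ it computes
\[
\ell_\theta=v_\theta^Tr+\tau(c_\theta+\eta).
\]
Then $\E\ell=\tau\eta$, and $\ell_\theta\ge\int w_\theta\,dt$, the integral being taken over the step. If some $\ell_{\theta'}<-3B\tau$, then all these integrals are nonpositive by (\ref{compare}), and we put $\Delta_\theta=0$ for all $\theta$. Otherwise we put $\Delta_\theta=\min(\ell_\theta,B\tau)$. In both cases
\[
\int w_\theta\,dt\le\Delta_\theta,\qquad|\Delta_\theta|\le3B\tau,\qquad\E\Delta\le\tau\eta .
\]
The algorithm adds $\Delta_\theta$ to $Z_\theta$. Assume that $3B\kappa\tau\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each step multiplies $\sum_\theta e^{\kappa Z_\theta}$ by
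\[
\E e^{\kappa\Delta}\le1+\kappa\tau\eta+9B^2\kappa^2\tau^2 .
\]
An unfinished step contributes at most $B\tau$ to the integral of $w_\theta$. Hence over any initial part of the unit interval, for each of the $M$ parameters,
\begin{equation}\label{regret}
\int w_\theta\,dt\le\frac{\ln M}{\kappa}+\eta+9B^2\kappa\tau+B\tau .
\end{equation}
The right side can be made arbitrarily small by choosing $\eta$ and $\kappa$, and then $\tau$.

Finally, choose $\rho_j>0$ with $\sum_{j\ge0}\rho_j^2=\rho^2$. On $[j,j+1)$, run this procedure afresh with a finite parameter set whose functions $f(\cdot,\theta')$ approximate every $f(\cdot,\theta)$ uniformly within $\rho_j$. Make the right side of (\ref{regret}) at most $\rho_j^2$. Summation and the triangle inequality give
\[
\|y-\hat y\|_T^2\le\gamma^2\big(\|y-f(\xi,\theta)\|_T+\rho\big)^2+\rho^2
\]
for every $\theta\in\Theta$. Thus (\ref{gain}) holds with $C_\theta=(\gamma+1)\rho$, where $\rho>0$ is arbitrary.

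\paragraph{Property P2).}
Suppose that Assumption \ref{A3} fails for a prior $\pi$. We shall construct one input for each $\theta$ in its support, in such a way that a hybrid algorithm cannot distinguish these inputs.

{\it Step 1. For some $\eta\in(0,1)$, no design satisfies (\ref{cert}) with centered $v,c$.} Given (\ref{cert}), set
\[
h_\xi=h(\xi),\qquad p_\xi=\frac{v^Tb(\xi)}{2\gamma^2},\qquad A_\xi=\frac{\delta^2}{\gamma^2}\Big(v^T\big(a(\xi)+b(\xi)h(\xi)\big)+c\Big).
\]
The dimension condition of Assumption \ref{A3} holds. By (\ref{identity}), so does (\ref{sector}) with $\eta$ added to its right side. Taking means,
\[
(\E g_\xi)^2\le\|g_\xi-p_\xi\|_\pi^2\le\delta^2\big((\E g_\xi)^2+F^2\big)+1 .
\]
As $\delta<1$, this bounds $h_\xi$ and $p_\xi$ independently of $\xi$ and $\eta$. Then $A_\xi$ is bounded below, and it is also bounded above because it is centered and the support is finite. If (\ref{cert}) were solvable for arbitrarily small $\eta$, Tychonoff's theorem would give a pointwise cluster point of these families as $\eta\to0$. It would satisfy (\ref{sector}). It would also satisfy the dimension condition, which is expressed by the vanishing of minors. This contradicts the choice of $\pi$.

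{\it Step 2. There is $Y$ such that for every design there are finitely supported probability measures $P_\theta$ on $\Xi\times\Real$ with}
\begin{equation}\label{fool}
\begin{split}
&\int(a+by)\,dP_\theta\ \text{ independent of }\theta,\\
&\E\int w_\theta\,dP_\theta\ge\eta,\qquad\int y^2\,dP_\theta\le Y^2 .
\end{split}
\end{equation}
If $|h(\xi)|>h_0$ at some $\xi$, then $w_\theta(\xi,0,h(\xi))\ge1$, and we take every $P_\theta$ to be the unit mass at $(\xi,0)$. Assume now that $|h|\le h_0$. For a family $(P_\theta)$ write $r_\theta=\int(a+by)\,dP_\theta$, and define
\[
\Phi(e)=\sup\Big\{\E\int w_\theta\,dP_\theta:\ r_\theta-\E r=e_\theta\text{ for all }\theta\Big\}.
\]
This function is concave and at most $B$. Each $r_\theta$ ranges over the same convex set $\mathcal R\subset\Real^N$, so the domain of $\Phi$ is a linear image of a product of copies of $\mathcal R$. Taking all $r_\theta$ equal to one relative interior point of $\mathcal R$ shows that $0$ lies in the relative interior of this domain. Hence $\Phi$ has a supergradient at $0$. Write it as $e\mapsto\E\,v^Te$. Since $\E e=0$, we may take $v$ centered. For every family $(P_\theta)$ we obtain
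\[
\E\int\big[w_\theta-v_\theta^T(a+by)\big]\,dP_\theta\le\Phi(0).
\]
Using unit masses, we see that the numbers $c'_\theta=\sup_{\xi,y}[w_\theta-v_\theta^T(a+by)]$ are finite and satisfy $\E c'\le\Phi(0)$. If $\Phi(0)\le\eta$, then (\ref{cert}) holds with $c=c'-\E c'$, contrary to Step 1. So $\Phi(0)>\eta$, which gives the first two claims in (\ref{fool}). By (\ref{twosided}), the second claim implies the third, with $Y^2=B/(\mu\min_\theta\pi_\theta)$.

{\it Step 3. Hybrid algorithms.} Run one copy of the algorithm for each $\theta$ in the support. During each sampling interval, let the input of copy $\theta$ stay at each atom of $P_\theta$ for the corresponding fraction of the time. By (\ref{fool}) and induction, all copies have the same readings, sampling times and designs. At every sampling time $T$,
\begin{equation}\label{linear}
\E\int_0^Tw_\theta\,dt\ge\eta T,\qquad\|y\|_T\le Y\sqrt T\ \text{ in each copy},
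\end{equation}
where $w_\theta$ is evaluated along copy $\theta$. On the other hand, (\ref{gain}) implies
\begin{equation}\label{sqrt}
\int_0^Tw_\theta\,dt\le C_\theta^2+2\gamma C_\theta(Y+F)\sqrt T .
\end{equation}
These inequalities are incompatible for large $T$.

{\it Step 4. Continuous algorithms.} Fix $T$ and put $t_k=kT/m$. The Euler scheme
\[
z_{k+1}=z_k+\int_{t_k}^{t_{k+1}}\big(a(z_k,\xi,t_k)+b(z_k,\xi,t_k)y\big)\,dt,\qquad\hat y=h(z_k,\xi,t_k),
\]
is a hybrid algorithm of order $N$. For inputs with $\|y\|_T\le Y\sqrt T$, the solutions of (\ref{ode}) lie in one compact set. By the Cauchy--Schwarz inequality they are equicontinuous, and $\int_0^T(1+|y|)\,dt$ is uniformly bounded. Put $d_k=|z_k-z(t_k)|$. As long as $d_k\le1$,
\[
d_{k+1}\le d_k+(Ld_k+o(1))\int_{t_k}^{t_{k+1}}(1+|y|)\,dt ,
\]
where $L$ is a Lipschitz constant and $o(1)\to0$ as $m\to\infty$, uniformly in $k$ and in these inputs. By Gronwall's inequality the states, and therefore the outputs, converge uniformly. For large $m$, apply to (\ref{ode}) the inputs constructed in Step 3 for its Euler scheme. We obtain (\ref{linear}) with $\eta T-1$ in place of $\eta T$. For large $T$ this again contradicts (\ref{sqrt}).

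\paragraph{Property P3).}
Consider a matrix (\ref{secant}) with rows $x_j$. Let the prior have mass $t\mu_l^2$ at $\theta_l$ for $l\ge1$, and the remaining mass at $\theta_0$. Identify $L_2(\pi)$ with $\Real^{1+M}$ by $g\mapsto(\sqrt{\pi_\theta}\,g(\theta))_\theta$. Since $\E f(\xi_j,\cdot)=f(\xi_j,\theta_0)+O(t)$,
\[
\lambda_jt^{-1/2}\tilde f_{\xi_j}\to(0,x_j)\qquad(t\to0).
\]
Along a subsequence the spaces $W$ converge. By (\ref{angle}), their limit is within distance $\delta|x_j|$ of $(0,x_j)$ for each $j$. Deleting the first coordinate gives a subspace of $\Real^M$, of dimension at most $N$, within distance $\delta|x_j|$ of $x_j$. The projection onto it has the required property. The set of orthogonal projections of rank at most $N$ is compact, so the property passes to limits of matrices. $\square$

\subsection{Proof of Theorem \ref{T2}}

Use (\ref{choice}) with $\hat\theta$ equal to the current state of (\ref{TvLalg}). For $\gamma=K>1$, identity (\ref{identity}) gives
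\[
\zeta^2-K^2\eps^2\le(D+D_1)\,\alpha^T(\theta-\hat\theta)\,\zeta=-\frac{D+D_1}{2}\,\frac{d}{dt}\Big[(\hat\theta-\theta)^T\Gamma^{-1}(\hat\theta-\theta)\Big].
\]
The case $D=D_1$ follows by letting $D\downarrow D_1$. Integration proves (\ref{gain}), and also the bound on $\hat\theta$ required of a continuous algorithm.

For the second statement, choose continuous $k_j:[0,1]\to[D_1,D]$, $j\ge1$, that equal $D_1$ or $D$ on the Cantor set according to the $j$-th ternary digit. Let $k(\xi,s)=k_j(\xi)$ for $1/(j+1)!<s\le1/j!$, and let $k=D$ for all other $s$. The function
\[
f(\xi,\theta)=\int_0^\theta k(\xi,s)\,ds
\]
is continuous and satisfies Assumptions \ref{A1} and \ref{A2} with $\alpha=1$. Moreover, $j!\,f(\xi,1/j!)=k_j(\xi)+O(1/j)$ uniformly in $\xi$. Take $\theta_0=0$ and $\theta_l=1/(m+l)!$, and let $m\to\infty$. This shows that the matrix whose rows are all the vectors in $\{D_1,D\}^M$ is a secant matrix.

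Suppose that an algorithm of order $N$ has gain $\gamma>1$, and let $\Pi$ be the projection given by P2) and P3). Choose a row $x$ at random, with independent entries equal to $D$ with probability $D_1/(D+D_1)$. Each entry has mean $m_1=2DD_1/(D+D_1)$ and second moment $m_2=DD_1$. Averaging $|x|^2\le\gamma^2|\Pi x|^2$ over the rows gives
\[
Mm_2\le\gamma^2\big(Mm_1^2+N(m_2-m_1^2)\big).
\]
Letting $M\to\infty$, we get $\gamma^2\ge m_2/m_1^2=K^2$. $\square$

\subsection{Proof of Theorem \ref{T3}}

We record two estimates. If $V$ is a space of functions of dimension at most $k$ and $q\ge1$, then
\begin{equation}\label{auerbach}
\E\sup_{v\in V}\frac{|v|^q}{\E|v|^q}\le k^q,\qquad\E\sup_{v\in V}\frac{v^2}{\E v^2}\le k .
\end{equation}
For the first, take an Auerbach basis $(e_i)$ of $V\subset L_q(\pi)$, that is, a basis whose elements and coordinate functionals have norm one. Then $|v|\le(\E|v|^q)^{1/q}\sum_i|e_i|$. For the second, use an orthonormal basis and the Cauchy--Schwarz inequality.

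Next, let $g_\xi=f(\xi,\cdot)-h_\xi$ for any numbers $h_\xi$. Since $\tilde f_\xi^{\,2}\le2g_\xi^2+2\|g_\xi\|_\pi^2$, a bound $\|g_\xi\|_\pi^2\le C_1\|\tilde f_\xi\|_\pi^2$ for all $\xi$ implies
\begin{equation}\label{recenter}
\E\sup_\xi\frac{\tilde f_\xi^{\,2}}{\|\tilde f_\xi\|_\pi^2}\le2C_1\Big(1+\E\sup_\xi\frac{g_\xi^2}{\|g_\xi\|_\pi^2}\Big).
\end{equation}

\paragraph{Statement C1).}
By P2), Assumption \ref{A3} holds. Fix a prior. The mean of (\ref{sector}) gives $\|p_\xi\|_\pi\le2\|g_\xi\|_\pi$. Since $A_\xi\ge-g_\xi^2$ and $A_\xi$ is centered, $\E|A_\xi|\le2\|g_\xi\|_\pi^2$. Expanding (\ref{sector}),
\[
\gamma^{-2}g_\xi^2\le2g_\xi p_\xi+A_\xi\le\tfrac12\gamma^{-2}g_\xi^2+2\gamma^2p_\xi^2+|A_\xi| ,
\]
so $g_\xi^2\le4\gamma^4p_\xi^2+2\gamma^2|A_\xi|$. The $p_\xi$ span at most $N$ dimensions and the $A_\xi$ at most $N+1$. By (\ref{auerbach}),
\[
\E\sup_\xi\frac{g_\xi^2}{\|g_\xi\|_\pi^2}\le16\gamma^4N+4\gamma^2(N+1)\le24\gamma^4N .
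\]
By (\ref{angle}) we may apply (\ref{recenter}) with $C_1=\gamma^2$. This gives $\Sigma(f)\le50\gamma^6N$.

\paragraph{Statement C2).}
A set {\it crosses} a cell if the cell meets both the set and its complement. We use the following form of the cutting lemma \cite{CGS}.

{\it For a family of subsets of $\Real^l$ that is definable in an o-minimal structure, there are $C_0,c_0>0$ with this property. Given finitely many members with nonnegative weights and a number $\varrho\ge2$, the space $\Real^l$ can be partitioned into at most $C_0\varrho^{c_0}$ cells, so that the members crossing any one cell carry at most $1/\varrho$ of the total weight.}

The lemma is stated in \cite{CGS} for equal weights. Repeating members by means of a dummy parameter gives rational weights, and rounding gives arbitrary weights after a change of $C_0$.

Fix $\gamma>1$ and a prior, and write $\Sigma=\Sigma(f)$. Set $h_\xi=\E f(\xi,\cdot)$, so that $g_\xi=\tilde f_\xi$. If $\tilde f_\xi=0$, take $p_\xi=A_\xi=0$. For the remaining $\xi$ put
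\[
\phi_\xi=\tilde f_\xi/\|\tilde f_\xi\|_\pi,\qquad H=\sup_\xi|\phi_\xi| .
\]
Then $\E H^2\le\Sigma$. For an integer $m\ge2$, consider the sets
\[
X_{\theta,j}=\{(\xi,s_1,s_2):\ s_1f(\xi,\theta)+s_2>jH(\theta)/m\},\qquad -m\le j\le m,
\]
formed with the definable extension of $f$. They belong to one definable family, which does not depend on the prior or on $m$. Give $X_{\theta,j}$ the weight $\pi_\theta H(\theta)^2$. The total weight is at most $3m\Sigma$. Apply the cutting lemma with $\varrho=m^3$. Assign $\xi$ to the cell containing $(\xi,s_1,s_2)$, where $\phi_\xi=s_1f(\xi,\cdot)+s_2$.

Fix a cell to which some $\xi$ is assigned, and let $\omega(\theta)$ be the oscillation of $\phi_\xi(\theta)$ over these $\xi$. Always $\omega\le2H$. If no $X_{\theta,j}$ with the given $\theta$ crosses the cell, then $\omega(\theta)\le H(\theta)/m$. Therefore
\[
\E\omega^2\le\frac{\Sigma}{m^2}+4\cdot\frac{3m\Sigma}{m^3}=\frac{13\Sigma}{m^2}.
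\]
Let $\phi$ be one of the functions $\phi_\xi$ of this cell. For every $\xi$ in the cell we have $\phi_\xi^2\ge\frac12\phi^2-\omega^2$, and so
\[
(\phi_\xi-\phi)^2-\delta^2\phi_\xi^2\le G,\qquad G=2\omega^2-\tfrac12\delta^2\phi^2 .
\]
If $m^2\ge52\Sigma/\delta^2$, then $\E G\le0$. Hence (\ref{sector}) holds with the centered functions
\[
p_\xi=\|\tilde f_\xi\|_\pi\,\phi,\qquad A_\xi=\|\tilde f_\xi\|_\pi^2\,(G-\E G).
\]
Each cell contributes at most two dimensions to $W$. Thus Assumption \ref{A3} holds whenever $N\ge2C_0m^{3c_0}$ and $\delta^2\ge52\Sigma/m^2$. By P1), $\gamma_N(f)=1+O(N^{-2/(3c_0)})$. $\square$

\subsection{Proof of Theorem \ref{T4}}

\paragraph{Statement C1).}
The function $f$ is tame, so by Theorem \ref{T3} it suffices to bound $\Sigma(f)$. Let $I$ be a compact interval containing $\alpha^T\theta+\beta$ for all $\xi\in\Xi$ and all $\theta$ in the convex hull of $\Theta$. Only finitely many points $s_1,\dots,s_J$ of $I$ have orders $\nu_j>1$. Differentiating the Puiseux expansions and using compactness, we get $\sigma'(s)\asymp\prod_j|s-s_j|^{\nu_j-1}$ on $I$ outside a finite set. It follows that for $s,s+t\in I$,
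\begin{equation}\label{increment}
|\sigma(s+t)-\sigma(s)|\asymp|t|\prod_j\big(|s-s_j|+|t|\big)^{\nu_j-1}.
\end{equation}
The upper estimate is immediate, as is the case $J=0$. For the lower estimate, at least half of the segment between $s$ and $s+t$ consists of points $s'$ at distance at least $|t|/(4J)$ from every $s_j$. At these points $|s-s_j|+|t|\le(1+8J)|s'-s_j|$.

For $x,x'\ge0$ and fixed $q>0$ we have $(x+x')^q\asymp x^q+x'^q$. Squaring (\ref{increment}) and expanding the product therefore gives
\begin{equation}\label{powers}
|\sigma(s+t)-\sigma(s)|^2\asymp\sum_l\chi_l(s)\,|t|^{q_l},
\end{equation}
a finite sum with $\chi_l\ge0$ and fixed exponents $q_l\ge2$.

Fix a prior. By the centerpoint theorem \cite{Rado}, there is a point $\theta_0$ in the convex hull of its support such that every closed half-space containing $\theta_0$ has mass at least $1/(d+1)$. Put
\[
s=\alpha^T\theta_0+\beta,\qquad t_\xi(\theta)=\alpha^T(\theta-\theta_0),\qquad g_\xi=\sigma(s+t_\xi)-\sigma(s).
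\]
By monotonicity, each of the sets $\{g_\xi\ge0\}$ and $\{g_\xi\le0\}$ has mass at least $1/(d+1)$. On one of them $|\tilde f_\xi|=|g_\xi-\E g_\xi|\ge|\E g_\xi|$. Hence $(\E g_\xi)^2\le(d+1)\|\tilde f_\xi\|_\pi^2$, and $\|g_\xi\|_\pi^2\le(d+2)\|\tilde f_\xi\|_\pi^2$. The functions $t_\xi$ span at most $d$ dimensions. By (\ref{powers}) and (\ref{auerbach}),
\[
\E\sup_\xi\frac{g_\xi^2}{\|g_\xi\|_\pi^2}\le C\sum_l\E\sup_\xi\frac{|t_\xi|^{q_l}}{\E|t_\xi|^{q_l}}\le C\sum_ld^{\,q_l},
\]
with $C$ independent of the prior. Now (\ref{recenter}) gives $\Sigma(f)<\infty$.

\paragraph{Statement C2).}
Fix the vector $\alpha$ from the definition of an interior point, vary $\beta$, and vary $\theta$ along a line parallel to $\alpha$. After an affine change of variables, it suffices to find secant matrices of $\sigma(\theta+\beta)$ for small scalars $\theta,\beta$, where the point in question is $0$ and $\sigma(0)=0$. Replacing $\sigma(s)$ by $-\sigma(-s)$ if necessary, assume that $\nu=\nu_+(0)\le\nu_-(0)$. Then $\nu$ is finite, and either $\nu<\nu_-(0)$ or $\nu<1$. We take $\theta_0=0$ throughout.

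Suppose that $\nu<\nu_-(0)$. With $\theta_l=tl$ and $\beta_j=-t(j-1)$, $1\le j,l\le M$,
\[
\frac{\sigma(\theta_l+\beta_j)-\sigma(\beta_j)}{\kappa_+t^\nu}\to\max(l-j+1,0)^\nu\qquad(t\downarrow0).
\]
The limit is upper triangular with unit diagonal. Multiplying its entries by $R^{j-l}$ and letting $R\to\infty$, we obtain the identity matrix.

Suppose that $\nu<1$. With $\theta_l=tR^l$ and $\beta_j=tR^j$, $R>1$,
\[
\frac{\sigma(\theta_l+\beta_j)-\sigma(\beta_j)}{\kappa_+\beta_j^\nu}\to Q(R^{l-j}),\qquad Q(x)=(1+x)^\nu-1\le\min(x,x^\nu).
\]
Choose $\nu'\in(\nu,1)$, multiply the entries by $R^{\nu'(j-l)}/Q(1)$, and let $R\to\infty$. We again obtain the identity matrix.

In both cases the $M\times M$ identity is a secant matrix for every $M$. If an algorithm of order $N$ had gain $\gamma$, then P2) and P3) would give $N\ge\mathrm{tr}\,\Pi\ge M/\gamma^2$ for every $M$, which is impossible.

\paragraph{Statement C3).}
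Use the same reduction, with $M=2N$, $\theta_l=tR^l$, and $\beta_j=-tR^{j+1/2}$ for $0\le j\le M$. Divide column $l$ by $\theta_l$, let $t\downarrow0$, and then let $R\to\infty$. The resulting secant matrix has rows $x_j$ whose $l$-th entry is $\kappa_-$ for $l\le j$ and $\kappa_+$ for $l>j$.

Let an algorithm of order $N$ have gain $\gamma>1$, and put $\bar\kappa=\max(\kappa_-,\kappa_+)$. By P2) and P3), $|x_j-\Pi x_j|\le\delta\bar\kappa\sqrt{2N}$. For the standard basis vectors $e_j$ we have $\sum_j|e_j-\Pi e_j|^2\ge M-N=N$, so some $j$ satisfies $|e_j-\Pi e_j|^2\ge\frac12$. Since $x_{j-1}-x_j=(\kappa_+-\kappa_-)e_j$,
\[
\tfrac12(\kappa_+-\kappa_-)^2\le8N\delta^2\bar\kappa^2 .
\]
The claim follows from $\gamma=(1-\delta^2)^{-1/2}\ge1+\delta^2/2$. $\square$

\end{document}
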